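# Breaking Ties in Weakly Coupled Belief Propagation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which class does *Belief Propagation* (BP) choose for a node whose nearest labeled neighbors cancel out? And how weak must the coupling between neighbors be before that choice stops changing? When there is no such tie, the weak-coupling limit is given by *Single-pass BP* (SBP), which only counts shortest paths.

This paper determines the worst case at ties, for two classes with homophily on unweighted graphs, with hard labels and exact arithmetic. We show that BP can evaluate any arithmetic circuit, up to a positive factor and a doubly exponentially small error. It does so on a bounded-degree graph with two labeled nodes, on which it is a contraction, simultaneously for all couplings down to zero. Conversely, small circuits can approximate BP in this regime. As a result, finding BP's limit label is complete for PosSLP, the problem of deciding the sign of an integer given by a circuit. With $m$ edges, a label can change $2^{\Theta(m)}$ times, and it can still change at a coupling of $2^{-2^{\Theta(m)}}$. For *Linearized BP* (LinBP), and even for the exact marginals, the corresponding bounds are $O(m)$ and $2^{-O(m)}$. The beliefs in our examples are extremely small, so the results concern exact labels and not the numerical approximation of beliefs.

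## 1. INTRODUCTION

Suppose that a few accounts in a network are known to be genuine or fake, and that linked accounts tend to be of the same kind. To label the other accounts with BP, we must choose a number $\epsilon$ that says how strong this tendency is. We rarely know that number, so we would like the labels not to depend on it.

Gatterbauer, Günnemann, Koutra and Faloutsos [10] give a reason to expect this when $\epsilon$ is small. They replace BP by the linear system LinBP and show that its labels tend to those of SBP as $\epsilon\to0^+$. Under SBP, every shortest path from a nearest labeled node casts one vote. Their conclusion excludes ties, and they identify ties as the main cause of SBP's disagreements in their experiments.

At a tie, the label is decided by higher powers of $\epsilon$. For LinBP this is harmless, because the first $O(m)$ powers always settle the matter. The same holds for the exact marginals that BP is meant to approximate. This suggests that a few more passes should also settle it for BP. Our question is therefore: *How far must we look to find the label that BP itself assigns in the weak-coupling limit?*

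**Contributions.** We work with two classes, homophily, unweighted graphs and hard labels, at couplings for which BP is a contraction.

*(1) BP and circuits.* Every arithmetic circuit in one variable can be compiled into a graph on which BP's beliefs approximate its values up to positive factors (Theorem 6). The coupling supplies the variable, and one graph works for all couplings down to zero. A converse holds as well (Theorem 7).

*(2) Worst-case behavior of labels.* From this we derive the last column of Fig. 1. We also show that BP can need exponentially many iterations to correct a label after one labeled node is added.

| Worst case with $m$ edges | LinBP | Exact marginals | BP |
|---|---|---|---|
| Power of $\epsilon$ that breaks a tie | $O(m)$ | $O(m)$ | $2^{\Theta(m)}$ |
| Smallest $\epsilon$ with a label change | $\ge 2^{-O(m)}$ | $\ge 2^{-O(m)}$ | $2^{-2^{\Theta(m)}}$ |
| Label changes of one node | $O(m)$ | $O(m)$ | $2^{\Theta(m)}$ |
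| Finding the limit label | in P | not studied here | PosSLP-complete |
| Deciding if a label depends on $\epsilon$ | in P | not studied here | NP-hard |

Figure 1: Summary of results. The lower bounds need only two labeled nodes and maximum degree 48.

**Outline.** Sect. 2 gives background and treats the easy cases. Sect. 3 states the correspondence with circuits, and Sect. 4 gives the construction. Sect. 5 derives the consequences for labels. Sect. 6 discusses related work, and Sect. 7 concludes. All proofs are in the Appendix.

## 2. BELIEF PROPAGATION AT WEAK COUPLING

An *instance* is a simple undirected graph $G$ without isolated nodes, together with explicit beliefs $e_v\in\{-1,0,1\}$. It has $n$ nodes, $m$ edges and maximum degree $\Delta$. A node with $e_v=\pm1$ is *explicit*, and is known to be in class $\pm$. Every edge carries the coupling matrix

$$\mathbf H=\frac12\begin{bmatrix}1+\epsilon&1-\epsilon\\1-\epsilon&1+\epsilon\end{bmatrix},\qquad 0<\epsilon<1 .$$

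Let $h_{uv}$ be half the log-ratio of the two entries of the message from $u$ to $v$, and put $f_\epsilon(x)=\operatorname{artanh}(\epsilon\tanh x)$. The parallel BP update is

$$h_{uv}\leftarrow\begin{cases}e_u\operatorname{artanh}\epsilon&\text{if $u$ is explicit,}\\ f_\epsilon\big(\sum_{w\in N(u)\setminus v}h_{wu}\big)&\text{otherwise.}\end{cases}\tag{1}$$

Throughout, $t$ denotes a node that is not explicit. Its *field* is $X_t=\sum_{u\in N(t)}h_{ut}$. Its *belief* $b_t=\tanh X_t$ is the difference of its two class probabilities, and its *label* is the sign of $b_t$.

Let $\mathbf W$ be the non-backtracking matrix, whose entry $(uv,wu)$ is 1 for $w\ne v$ and whose other entries are 0. Its spectral radius satisfies $\rho\le\Delta-1$.

DEFINITION 1 (SAFE COUPLING). *The contractive range of $G$ is $I_G=\{\epsilon\in(0,1):\epsilon\rho<1\}$. A coupling $\epsilon\in(0,1)$ is safe if $\epsilon\rho\le1-1/n$.*

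We recall why BP converges on $I_G$ [13]. Since $0<f_\epsilon'\le\epsilon$, the Jacobian of Eq. 1 lies entrywise between $0$ and $\epsilon\mathbf W$. For $\epsilon'>\epsilon$ with $\epsilon'\rho<1$, the vector

$$\mathbf w=(\mathbf I-\epsilon'\mathbf W)^{-1}\mathbf 1\ \ge\ \mathbf 1\tag{2}$$

satisfies $\epsilon\mathbf W\mathbf w\le(\epsilon/\epsilon')\mathbf w$. Hence Eq. 1 contracts the norm $\max|h_{uv}|/w_{uv}$ by the factor $\epsilon/\epsilon'$. We write $b_t(\epsilon)$ for the belief at the unique fixed point. By the implicit function theorem it is analytic on $I_G$ and at $0$. In particular, its sign is constant for all sufficiently small $\epsilon>0$. We call this sign the *limit label*.

PROBLEM 2 (LIMIT LABEL). *Given an instance and a node $t$, find the limit label of $t$, and determine how small $\epsilon$ must be to reach it.*

The geodesic number $g_t$ is the distance from $t$ to the nearest explicit node. The SBP score $S_t$ adds up $e_u$ over all paths of length $g_t$ from an explicit node $u$ to $t$. We call $t$ *tied* if $S_t=0$. At all other nodes, SBP solves Problem 2.

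PROPOSITION 3 (UNTIED NODES). *Let $\epsilon_1=1/(4\Delta)$.*

*(a) If $S_t\ne0$, then BP's label is the sign of $S_t$ for $0<\epsilon<\epsilon_1^{g_t+1}/2$. It changes at most $g_t\log_2(4\Delta)$ times in $(0,\epsilon_1/2]$.*

*(b) At any node $t$, if $b_t$ has $Z$ zeros in $(0,\epsilon_1/2]$, then $|b_t|\le2^{-Z}$ on that interval.*

With adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$, the LinBP beliefs are $(\mathbf I-\epsilon\mathbf A+\epsilon^2\mathbf D)^{-1}\mathbf e$ [10]. For LinBP and for exact inference, ties cause no trouble.

PROPOSITION 4 (LINBP AND EXACT MARGINALS). *Consider the belief of $t$ under LinBP where it converges, or under exact inference for $0<\epsilon<1$. Unless it is identically zero, it vanishes to order $O(m)$ at $0$, has $O(m)$ zeros, and has no positive zero below $2^{-O(m)}$. For LinBP, the limit label can be found in polynomial time. One can also test in polynomial time whether the label is constant on a given rational interval of convergence.*

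## 3. BELIEF PROPAGATION AND ARITHMETIC CIRCUITS

This section states our main result: the nonlinear terms that LinBP discards can carry out arbitrary arithmetic, however weak the coupling is.

DEFINITION 5 (CIRCUIT). *A circuit consists of layers of gates. The first layer is a single gate with value 1. Every later gate has one of the forms*

$$a,\qquad(1-z)\,a,\qquad a+a',\qquad a-a',\qquad a\,a',$$

*where $a,a'$ are gates of the preceding layer. Each gate is used at most twice as an operand. We write $P_\gamma\in\mathbb Z[z]$ for the polynomial computed by gate $\gamma$.*

This is only a normal form. Consider a straight-line program over $1,z,+,-,\times$ that has $p$ steps and stores at most $w$ values at a time. Copying the stored values from layer to layer turns it into a circuit with $O(pw)$ gates.

THEOREM 6 (BP EVALUATES CIRCUITS). *For every rational $\bar\epsilon\in(0,1)$ there is an integer $L\ge2$ with the following property. Put*

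$$\theta=\epsilon^L,\qquad\tau(\epsilon)=\frac{12\theta^4}{1+2\theta^2+141\theta^4}.$$

*From a circuit with at most $r$ gates, one can build an instance in time polynomial in $r$. It has $O(r)$ edges, maximum degree at most 48 and two explicit nodes, and $\bar\epsilon$ is safe for it. Each gate $\gamma$ has its own node $t_\gamma$ such that, for all $\epsilon\in(0,\bar\epsilon]$,*

$$\boxed{X_{t_\gamma}=\lambda_\gamma(\epsilon)\,\big(P_\gamma(\tau)+E_\gamma(\epsilon)\big),\qquad\lambda_\gamma>0,\qquad|E_\gamma|\le\tau^{3^r}.}\tag{3}$$

*Moreover, $|X_{t_\gamma}|\le\tau^{3^r}$.*

Notice that $\tau$ increases strictly from $\tau(0)=0$ and stays below $1/11$, so it is just a change of scale for $\epsilon$. The instance contains no weights or other tuned numbers. If $\bar\epsilon\le1/100$, then LinBP also converges on it, because $48\epsilon+48\epsilon^2<1$.

THEOREM 7 (CIRCUITS EVALUATE BP). *Given an instance, a node $t$, a safe rational $\bar\epsilon$ and an integer $j$ in unary, one can build in polynomial time a straight-line program over $1,+,-,\times,\div$ with one input. On every input $\epsilon\in(0,\bar\epsilon]$, it avoids division by zero and returns $b_t(\epsilon)$ with error at most $2^{-2^j}$.*

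## 4. DERIVATION OF THE SIMULATION

Theorem 6 faces three obstacles. Homophily provides no negation. The linear terms of BP dominate the nonlinear ones. And every edge carries information backward as well as forward. Section 4.1 removes the first two obstacles by symmetry, and Sect. 4.2 removes the third by making the signals tiny.

We first build a multigraph with coupling $\theta\le\theta_0$, where $\theta_0\le1/100$ is a sufficiently small absolute constant. We then choose $L\geq 2$ with $\bar\epsilon^L\le\theta_0$ and replace each edge by a path of $L$ edges. The result is a simple graph. Since $f_\epsilon\circ f_{\epsilon'}=f_{\epsilon\epsilon'}$, each path transmits exactly the same messages as one edge with coupling $\theta=\epsilon^L$.

### 4.1 Cancelling the linear terms

A *register* $v$ is a pair of nodes $v^+,v^-$. It *holds* the number $x_v$ if their fields are $x_v$ and $-x_v$.

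A *gadget* has a sign $\sigma=\pm1$ and four *slots*. The slots are filled by registers $v_1,\dots,v_4$, with repetitions allowed. The gadget has one new *hub* node for each $\mathbf s\in\{\pm1\}^4$ with $s_1s_2s_3s_4=-\sigma$. This hub is joined to $v_1^{s_1},\dots,v_4^{s_4}$. Each slot thus adds four edges to both nodes of its register. This is the parity gadget of Cai, Fürer and Immerman [6].

LEMMA 8 (GADGET RESPONSE). *Prescribe fields $\pm x_i$ at $v_i^\pm$, with $\theta$ and $\mathbf x=(x_1,\dots,x_4)$ in a fixed small neighborhood of zero. Then the BP equations on the edges of the gadget have a solution in which the messages through slot 1 add up to $\pm F$ at $v_1^\pm$, where*

$$F=x_1\,U(\theta,\mathbf x)+\sigma\,x_2x_3x_4\,V(\theta,\mathbf x).\tag{4}$$

*The other slots obey the same formula with permuted arguments. The functions $U,V$ are analytic. Uniformly in $\theta$, they satisfy $U=-q+O(\|\mathbf x\|^2)$ and $V=\kappa+O(\|\mathbf x\|^2)$, where*

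$$q=\frac{12\theta^4}{(1-\theta^2)(1+3\theta^2)},\qquad\kappa=8\theta^4+O(\theta^6).$$

Thus no linear term passes from one slot to another, while the product of three inputs does.

### 4.2 Suppressing the feedback

We arrange registers in levels. Each register on level $\ell\ge1$ has one or two *terms* $\sigma\,a\,a'a''$, where $a,a',a''$ are registers on level $\ell-1$. A term of $v$ is realized by a gadget with sign $\sigma$ and slots $(v,a,a',a'')$.

**(1) Source.** Level 0 is one register $u_0$. A path of five edges joins $u_0^\pm$ to a new explicit leaf of class $\pm$. This path delivers the constant message $\pm\eta$, where $\eta=\operatorname{artanh}\theta^5$.

**(2) Shrinking.** For $1\le\ell\le r$, level $\ell$ is one register $u_\ell$ with the term $u_{\ell-1}^3$.

**(3) Computing.** A gate $\gamma$ in layer $i$ gets two registers on level $r+i$. The register $[\gamma]$ represents its value, and $1_\gamma$ represents the constant 1. For the first gate, both have the term $u_r^3$. For a later gate with first operand $a$, the register $1_\gamma$ has the term $1_a^3$, and the terms of $[\gamma]$ are as follows.

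| Gate $\gamma$ | $a$ or $(1-z)a$ | $a\pm a'$ | $a\,a'$ |
|---|---|---|---|
| Terms of $[\gamma]$ | $[a]\,1_a^2$ | $[a]\,1_a^2$ and $\pm[a']\,1_{a'}^2$ | $[a]\,[a']\,1_a$ |

We set $t_\gamma=[\gamma]^+$.

**(4) Padding.** So far, every register fills at most 11 slots. The extreme case is $1_a$, with one slot for its own term and at most five for each use of $a$. We add *dummy gadgets* until each register $v$ fills exactly $d_v$ slots. Here $d_v=12$ if $v=[\gamma]$ for a gate of the form $(1-z)a$, and $d_v=11$ otherwise. A dummy gadget has sign $+1$ and contains $v$ and three fresh registers, which are not padded.

The twelfth slot is how the circuit reads the coupling. It attenuates a register by the factor $(1+11q)/(1+12q)=1-\tau$.

LEMMA 9 (REGISTER EQUATIONS). *Put $R=2\eta$, $R_\ell=R^{3^\ell}$ and $\mu=\kappa/(1+11q)$. For $0<\theta\le\theta_0$, BP has a fixed point at which each register $v$ on level $\ell$ holds a number with $|x_v|\le R_\ell$. Furthermore, $x_{u_0}\ge R/4$, and for $\ell\ge1$,*

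$$x_v=\mu\,(1-\tau)^{d_v-11}\sum_{\text{terms of }v}\sigma\,(1+\alpha)\,x_ax_{a'}x_{a''}+\beta .\tag{5}$$

*Each term has its own error $|\alpha|\le R_{\ell-1}$, and $|\beta|\le R_\ell^5$.*

The error $\beta$ contains the backward product terms. After the $r$ shrinking levels, both errors are too small for the circuit to amplify appreciably. This gives Theorem 6.

EXAMPLE 10 (A LONG TIE). *Along the shrinking levels, $x_{u_0}\sim\theta^5$ and $x_{u_\ell}\sim8\theta^4x_{u_{\ell-1}}^3$ as $\theta\to0$. So $u_\ell^+$ has limit label $+$, but its belief begins with the power $\theta^{7\cdot3^\ell-2}$. Its distance from the explicit nodes is only linear in $\ell$.*

The proofs use only that $0<\eta=O(\theta^5)$. Theorem 6 therefore remains true if the two explicit beliefs are softened to $\pm e$, for any $0<e\le1$. In particular, it holds for the small residuals under which LinBP is derived.

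## 5. CONSEQUENCES FOR LABELS

In this section, we combine the two theorems of Sect. 3 with algebraic bounds to answer Problem 2.

### 5.1 How weak is weak enough?

LEMMA 11 (ALGEBRAIC BOUNDS). *(a) If $b_t\not\equiv0$, there are integer polynomials $Q_0\ne0$ and $Q_1$ with*

$$Q_0(\epsilon)=b_t(\epsilon)\,Q_1(\epsilon,b_t(\epsilon))\quad\text{on }I_G,$$

*such that the degree and the coefficient bit size of $Q_0$ are $2^{O(m)}$.*

*(b) If $\epsilon\in I_G$ is a rational of bit size $B$, then $b_t(\epsilon)=0$ or $|b_t(\epsilon)|\ge2^{-B\,2^{O(m)}}$.*

THEOREM 12 (EXTREMAL TIES). *Over all instances with at most $m$ edges and all nodes with $b_t\not\equiv0$:*

1. *the largest order of vanishing of $b_t$ at $0$ is $2^{\Theta(m)}$;*
2. *the smallest $\epsilon\in I_G$ at which $b_t$ changes sign is $2^{-2^{\Theta(m)}}$;*
3. *the largest number of sign changes of $b_t$ in $I_G$ is $2^{\Theta(m)}$.*

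*For each fixed $\bar\epsilon$, instances from Theorem 6 attain these orders within $(0,\bar\epsilon]$. One such instance has $\Omega(m)$ nodes that receive every possible combination of the labels $\pm$ as $\epsilon$ ranges over $(0,\bar\epsilon]$.*

In contrast, LinBP and exact inference produce only $O(m^2)$ labelings of the whole graph, by Proposition 4. Proposition 3(b) shows that exponentially many label changes in $(0,\epsilon_1/2]$ force doubly exponentially small beliefs, whatever the construction.

### 5.2 The complexity of a label

*PosSLP* asks whether the integer computed by a straight-line program over $1,+,-,\times$ is positive. It captures polynomial-time computation with unit-cost exact arithmetic, and the sum-of-square-roots problem reduces to it [1]. No polynomial-time algorithm for it is known; see [11] for recent upper bounds. We call a problem *PosSLP-complete* if it is equivalent to PosSLP under polynomial-time many-one reductions.

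THEOREM 13 (COMPLEXITY OF LABELS). *Let the input contain an instance and a node $t$.*

1. *Deciding whether the limit label of $t$ is $+$ is PosSLP-complete.*
2. *Given also a rational $\bar\epsilon$ that is promised to be safe, deciding whether $b_t(\bar\epsilon)>0$ is PosSLP-complete.*
3. *Under the same promise, deciding whether the label of $t$ is non-constant on $(0,\bar\epsilon]$ is NP-hard.*

*Hardness holds for every fixed rational $\bar\epsilon\in(0,1)$, with two explicit nodes and maximum degree at most 48.*

So no polynomial-time tie-breaking rule makes SBP reproduce the limit of BP on all instances, unless PosSLP is in P.

### 5.3 Adding an explicit belief

SBP absorbs a new explicit belief in a single pass [10]. The natural counterpart for BP is to continue iterating from the old fixed point.

THEOREM 14 (INCREMENTAL UPDATES). *Fix a rational $\epsilon\in(0,1)$ and consider instances with at most $m$ edges for which it is safe. Start at the BP fixed point, make one more node explicit, and iterate Eq. 1. After $2^{O(m)}$ iterations, every node with nonzero final belief has its final label. On some instances, a node has the opposite label throughout the first $2^{\Omega(m)}$ iterations.*

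## 6. RELATED WORK

**Linearization.** LinBP, SBP and the weak-coupling limit are due to [10]. Gatterbauer [9] extends the linearization to general pairwise models and gives examples in which it changes a label. These works do not analyze how BP breaks the ties of SBP.

**Dependence on one parameter.** Bressan and Peserico [5] show that PageRank's top nodes can appear in every order as the damping factor varies. Du, Huang and Sharma [7] prove that three one-parameter families of linear label propagation methods have pseudo-dimension $\Theta(\log n)$. Proposition 4 uses the same root-counting idea as their upper bounds. Balcan and Sharma [2] obtain pseudo-dimension $\Theta(n)$ when the parameter is a kernel bandwidth that sets the edge weights. Theorem 12 shatters linearly many nodes of one unweighted graph, and it also controls the limit $\epsilon\to0^+$.

**Fixed points of BP.** Our convergence condition is that of Mooij and Kappen [13]. Shin [15] studies the efficient computation of approximate fixed points, which need not determine exact labels. The closest result we know on exponential complexity in BP is by Watanabe [16]. He shows that the fixed points swept out by two free fields can form surfaces of exponential genus. His construction uses strong coupling and tuned real fields, and the surfaces consist of saddle points of the Bethe free energy. Our results concern the unique, globally attracting fixed point.

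**Techniques.** The parity gadget comes from lower bounds for graph isomorphism [6]. Miltzow and Schmiermann [12] extract arithmetic from Taylor expansions at doubly exponentially small arguments, in the setting of continuous constraint satisfaction. Combining Newton's method with a separation bound to reduce to PosSLP follows [1, 8]. Perrucci and Sabia [14] used Chebyshev polynomials to prove NP-hardness of real root detection for straight-line programs. What is new here is Theorem 6, which realizes such arithmetic with identical, undirected and arbitrarily weak couplings, together with its consequences for BP.

## 7. CONCLUSIONS

For two classes with homophily, the weak-coupling limit of BP has two cases. At an untied node, it is a count of shortest paths. At a tied node, it can be the sign of an arbitrary arithmetic circuit, and it may be reached only at a doubly exponentially small coupling. Such long ties are produced by the BP approximation, since the exact marginals do not have them. This supports the suggestion in [10] that reporting a tie can be better than breaking it. We have not tried to minimize the degree bound, and we leave open the exact complexity of the third problem in Theorem 13.

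# APPENDIX

## A. NOMENCLATURE

| | |
|---|---|
| $n,\ m,\ \Delta$ | number of nodes, number of edges, maximum degree |
| $\epsilon,\ \theta$ | coupling of an edge, and of a path of $L$ edges |
| $\tau$ | value that the circuit reads for its variable $z$ |
| $h_{uv},\ X_t,\ b_t$ | message, field, belief |
| $g_t,\ S_t$ | geodesic number, SBP score |
| $x_v,\ d_v$ | number held by register $v$, and number of slots it fills |
| $q,\ \kappa$ | linear and cubic coefficients of a gadget |
| $R_\ell,\ \lambda_\ell$ | upper bound and scale for level $\ell$ |

## B. PROOFS

### B.1 Proofs for Sect. 2: Weak coupling

**Proposition 3: Untied nodes.**

PROOF. Start BP from zero messages, with complex $|\epsilon|<\epsilon_1$. Suppose that all messages have modulus at most $2\epsilon_1$. Then every sum of incoming messages has modulus at most $1/2$, so its $\tanh$ has modulus at most 1. The next messages therefore have modulus at most $\operatorname{artanh}\epsilon_1\le2\epsilon_1$. Thus the iterates are holomorphic and uniformly bounded, and they converge for positive $\epsilon$. By Vitali's theorem they converge locally uniformly on the disc. Hence $b_t$ is holomorphic there, with $|b_t|\le1$.

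(a) Work in the component of $t$, and put $g_u=0$ and $S_u=e_u$ at explicit nodes. Induction on the iteration gives $h_{uv}=O(\epsilon^{g_u+1})$, and this passes to the limit. At any other node, $S_u$ is the sum of $S_w$ over the neighbors with $g_w=g_u-1$. Since $f_\epsilon(x)=\epsilon x+O(\epsilon x^3)$, induction on $g_u$ gives

$$h_{uv}=S_u\epsilon^{g_u+1}+O(\epsilon^{g_u+2})\quad\text{whenever }g_v=g_u+1 .$$

Therefore $b_t=S_t\epsilon^{g_t}+O(\epsilon^{g_t+1})$. By Cauchy's estimates, the remainder is at most $2(\epsilon/\epsilon_1)^{g_t+1}$ for $\epsilon\le\epsilon_1/2$. As $|S_t|\ge1$, the first claim follows.

The function $b_t(\epsilon_1w)/w^{g_t}$ is bounded by 1 on the unit disc and has modulus at least $\epsilon_1^{g_t}$ at $0$. By Jensen's formula, it has at most $g_t\log_2(1/\epsilon_1)$ zeros with $|w|\le1/2$.

(b) Let $\epsilon_1w_1,\dots,\epsilon_1w_Z$ be the zeros. Dividing by Blaschke factors gives $|b_t(\epsilon_1w)|\le\prod_i|w-w_i|/|1-w_iw|$. Each factor is at most $1/2$ for $w,w_i\in[0,1/2]$. □

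**Proposition 4: LinBP and exact marginals.**

PROOF. By Cramer's rule, the LinBP belief is a quotient of two determinants. The denominator is 1 at $\epsilon=0$ and is positive wherever LinBP converges. The numerator is an integer polynomial of degree at most $2n$. The absolute values of its coefficients sum to at most $\prod_v(2+2\deg v)=2^{O(m)}$.

The exact belief has the numerator

$$\sum_{\omega\in\{\pm1\}^n}\omega_t\prod_v(1+e_v\omega_v)\prod_{\{u,v\}\in E(G)}(1+\epsilon\,\omega_u\omega_v),$$

and its denominator is positive on $[0,1)$. This numerator has degree at most $m$ and integer coefficients of size $2^{O(m)}$.

In both cases, the degree bounds the order and the number of zeros. For their location we use Cauchy's root bound: if the coefficients of a nonzero integer polynomial are at most $H$ in absolute value, then its nonzero roots have modulus at least $1/(1+H)$.

Finally, the LinBP numerator can be computed in polynomial time. Its lowest nonzero coefficient gives the limit label, and Sturm sequences locate its zeros. □

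### B.2 Proofs for Sects. 3 and 4: Circuits

**Lemma 8: Gadget response.**

PROOF. Consider one hub whose four neighbors have fields $\xi_1,\dots,\xi_4$. Let $\phi_i$ and $\psi_i$ be the messages into and out of the hub on its $i$-th edge. The BP equations on these edges are

$$\phi_i=f_\theta(\xi_i-\psi_i),\qquad\psi_i=f_\theta\Big(\sum_{j\ne i}\phi_j\Big).\tag{6}$$

Both right-hand sides vanish identically at $\theta=0$. The implicit function theorem therefore gives a unique small solution, analytic in $(\theta,\boldsymbol\xi)$ near zero. By uniqueness, it is odd in $\boldsymbol\xi$ and equivariant under permutations of the four edges.

Use this solution at hub $\mathbf s$ with $\xi_i=s_ix_i$. Through slot 1, the node $v_1^+$ receives

$$F=\sum_{s_2s_3s_4=-\sigma}\psi_1(x_1,s_2x_2,s_3x_3,s_4x_4).$$

The map $\mathbf s\mapsto-\mathbf s$ preserves the set of hubs. By oddness, $v_1^-$ receives $-F$.

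A monomial $\xi_1^i\xi_2^j\xi_3^k\xi_4^l$ of $\psi_1$ survives this sum only if $j,k,l$ have the same parity. Its total degree is odd, so there are two cases. If $j,k,l$ are even, then $i$ is odd and the monomial is multiplied by 4. If they are odd, then $i$ is even and it is multiplied by $-4\sigma$. This proves Eq. 4, with $U$ and $V$ convergent power series in $\theta,x_1^2,\dots,x_4^2$ that do not depend on $\sigma$. It remains to find their values at $\mathbf x=0$.

Let $\mathbf K$ be the $4\times4$ matrix with zeros on the diagonal and ones elsewhere. The linear part of Eq. 6 is $\boldsymbol\psi=\theta^2\mathbf K(\mathbf I+\theta^2\mathbf K)^{-1}\boldsymbol\xi$. Since $\mathbf K$ has eigenvalues $3,-1,-1,-1$, four times the diagonal entry of this map is

$$U(\theta,0)=\frac{3\theta^2}{1+3\theta^2}-\frac{3\theta^2}{1-\theta^2}=-q .$$

For $V$, expand Eq. 6 in $\theta$ and write $c_i=\tanh\xi_i$:

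$$\phi_j=\theta c_j+\theta^3\Big(\tfrac13c_j^3-(1-c_j^2)\sum_{k\ne j}c_k\Big)+O(\theta^5),$$

$$\psi_1=\theta(\phi_2+\phi_3+\phi_4)-\tfrac13\theta^4(c_2+c_3+c_4)^3+O(\theta^6).$$

Each displayed summand of $\phi_j$ involves at most two variables. So the coefficient of $\xi_2\xi_3\xi_4$ in $\psi_1$ is $-2\theta^4+O(\theta^6)$. Multiplying by $-4$ gives $\kappa$. □

**Lemma 9: Register equations.**

PROOF. By Lemma 8, numbers $x_v$ define a BP fixed point as soon as the prescribed fields equal the sums of the incoming messages:

$$x_v=\eta\,\mathbb 1_{v=u_0}+\sum_{\text{slots filled by }v}F .\tag{7}$$

Set the fresh registers of all dummy gadgets to zero. Their equations then hold, since both summands of Eq. 4 vanish.

For the other registers, consider the box given by $|x_v|\le R_\ell$ on level $\ell$. Both $U$ and $V$ vanish at the origin, so for small $\theta_0$ they are at most $1/100$ in absolute value throughout the box. In a slot filled by $v$, the product of the other three arguments is

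- at most $R_{\ell-1}^3=R_\ell$ in absolute value, if the gadget is a term of $v$;
- at most $R_{\ell+1}R_\ell^2=R_\ell^5$ in absolute value, if it is a term on the next level;
- zero, if it is a dummy gadget.

Hence the sum in Eq. 7 has absolute value at most $12\cdot2R_\ell/100<R_\ell/4$. Since $\eta=R/2$, the right-hand side maps the box into itself. Brouwer's theorem gives a solution, and it satisfies $x_{u_0}\ge R/4$.

Now let $\ell\ge1$. All arguments of gadgets that contain $v$ are at most $R_{\ell-1}$ in absolute value. So Eq. 7 reads

$$\big(1+d_vq+O(R_{\ell-1}^2)\big)\,x_v=\sum_{\text{terms of }v}\sigma\big(\kappa+O(R_{\ell-1}^2)\big)x_ax_{a'}x_{a''}+\beta_0,$$

with $|\beta_0|\le0.12\,R_\ell^5$ and absolute implied constants. Divide by the factor on the left. We have $\kappa/(1+d_vq)=\mu(1-\tau)^{d_v-11}$. Since $R/\kappa=O(\theta)$, the relative error of each term is $O(R_{\ell-1}^2/\kappa)=O(\theta R_{\ell-1})$. For small $\theta_0$, this gives Eq. 5. No condition on $\theta_0$ depends on the circuit or on $r$. □

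**Theorem 6: BP evaluates circuits.**

PROOF. *The graph.* There are $O(r)$ gadgets, each with $32L$ edges after subdivision. Degrees are at most $4\cdot12=48$. In $L$ steps, a non-backtracking walk passes through at most one node of degree above 2, so $\rho^L\le47$. Hence

$$\bar\epsilon\rho\le(47\theta_0)^{1/L}\le2^{-1/L}\le1-\tfrac1{2L}\le1-\tfrac1n .$$

So $\bar\epsilon$ is safe, and the fixed point of Lemma 9 is the only one. Since $R=O(\theta^5)$, we may take $\theta_0$ so small that $R\le1/16$, $\mu\ge4R$ and $\tau\ge4R$. In particular, $|X_{t_\gamma}|\le R_r\le\tau^{3^r}$.

*The scale.* Put $\lambda_\ell=x_{u_\ell}$ for $\ell\le r$, and $\lambda_\ell=\mu\lambda_{\ell-1}^3$ for $\ell>r$. We claim that

$$\lambda_\ell\ge R_\ell^2/\sqrt R .\tag{8}$$

For $\ell=0$, this follows from $R/4\ge R^{3/2}$. For $\ell\ge1$, Eq. 5 or the definition gives, by induction,

$$\lambda_\ell\ \ge\ \tfrac\mu2\lambda_{\ell-1}^3-R_\ell^5\ \ge\ 2R_\ell^2/\sqrt R-R_\ell^5\ \ge\ R_\ell^2/\sqrt R .$$

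*The error.* Let $\delta=R_r$. For a register $v$ on level $r+i$ with $i\ge0$, put $\tilde x_v=x_v/\lambda_{r+i}$. Let $p_v$ be its intended value, which is $P_\gamma(\tau)$ for $v=[\gamma]$ and 1 otherwise. For $i\ge1$, Eqs. 5 and 8 give

$$\tilde x_v=(1-\tau)^{d_v-11}\sum_{\text{terms of }v}\sigma(1+\alpha)\,\tilde x_a\tilde x_{a'}\tilde x_{a''}+\tilde\beta,\qquad|\alpha|,|\tilde\beta|\le\delta .$$

By construction, the $p_v$ satisfy the same recursion with $\alpha=\tilde\beta=0$.

Let $M_i=2^{3^i-1}$, so that $M_0=1$ and $M_{i+1}=4M_i^3$. We show by induction that on level $r+i$,

$$|\tilde x_v|,\,|p_v|\le M_i,\qquad|\tilde x_v-p_v|\le(2^i-1)\,\delta M_i .$$

For $i=0$, both values are 1. A register has at most two terms, so the values on the next level are at most $2(1+\delta)M_i^3+\delta\le M_{i+1}$ in absolute value. Their difference is at most

$$2\big(3(2^i-1)\delta M_i^3+\delta M_i^3\big)+\delta\ \le\ 3(2^{i+1}-1)\,\delta M_i^3\ \le\ (2^{i+1}-1)\,\delta M_{i+1}.$$

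The circuit has at most $r$ layers, so every error is at most $4^{3^r}\delta=(4R)^{3^r}\le\tau^{3^r}$. This proves Eq. 3, with $\lambda_\gamma=\lambda_{r+i}$ for a gate in layer $i$. □

**Theorem 7: Circuits evaluate BP.**

PROOF. Put $y_{uv}=\tanh h_{uv}$ and $\Pi_u^\pm=(1\pm e_u)\prod_{w\in N(u)}(1\pm y_{wu})$. In these coordinates, the update $T$ and the belief are rational:

$$T_{uv}(\mathbf y)=\epsilon\,\frac{\Pi_u^+(1-y_{vu})-\Pi_u^-(1+y_{vu})}{\Pi_u^+(1-y_{vu})+\Pi_u^-(1+y_{vu})},\qquad b_t=\frac{\Pi_t^+-\Pi_t^-}{\Pi_t^++\Pi_t^-}.\tag{9}$$

We use maximum norms. Call a quantity *moderate* if it is at most $2^{\mathrm{poly}}$ in the size of the instance and of $\bar\epsilon$, uniformly for $\epsilon\le\bar\epsilon$.

The fixed point satisfies $\|\mathbf y^*\|\le\bar\epsilon$. On the box $\|\mathbf y\|\le(1+\bar\epsilon)/2$, the denominators in Eq. 9 are at least $((1-\bar\epsilon)/2)^{\Delta+1}$. So the first and second derivatives of $T$ and $b_t$ with respect to $\mathbf y$ are moderate there.

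Take $\epsilon'=(1+1/n)\bar\epsilon$ in Eq. 2. Safety gives $\epsilon'\rho<1$. The vector $\mathbf w$ solves a rational linear system of polynomial size, so it is moderate. The contraction factor is at most $n/(n+1)$. The matrix $T'(\mathbf y^*)$ is conjugate to the Jacobian of Eq. 1 by the diagonal matrix with entries $1-(y^*_{uv})^2$. By the Neumann series, $(\mathbf I-T'(\mathbf y^*))^{-1}$ is therefore moderate.

By these bounds and Taylor's theorem, there is a moderate $C$ with the following properties. The ball of radius $1/C$ around $\mathbf y^*$ lies in the box, and $\mathbf I-T'$ is invertible on it. On this ball, $b_t$ is $C$-Lipschitz, and the Newton step $\mathbf y'=\mathbf y-(\mathbf I-T'(\mathbf y))^{-1}(\mathbf y-T(\mathbf y))$ satisfies

$$\|\mathbf y'-\mathbf y^*\|\le C\,\|\mathbf y-\mathbf y^*\|^2 .$$

The program first runs $k$ iterations of $T$ from zero. The error is then at most $\|\mathbf w\|\,(n/(n+1))^k\operatorname{artanh}\bar\epsilon$, which is below $1/(2C)$ for polynomial $k$. It next takes $j$ Newton steps, which reduce the error to $2^{-2^j}/C$, and it evaluates $b_t$. Each Newton step uses Cramer's rule and the polynomial-size division-free programs for determinants of [4]. So the program needs no branching, and all its divisors are nonzero. □

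### B.3 Proofs for Sect. 5: Labels

**Lemma 11: Algebraic bounds.**

PROOF. We use the following case of real quantifier elimination [3, Theorem 14.16]. Take a formula with $k$ existentially quantified variables and at most two free variables, whose integer polynomials have degree at most 3 and bit size at most $B$. It is equivalent to a quantifier-free formula whose integer polynomials have degree $2^{O(k)}$ and bit size $B\,2^{O(k)}$.

Introduce variables for the messages $y_{uv}\in(-1,1)$ and for the partial products of each $\Pi_u^\pm$. After clearing the positive denominators in Eq. 9, the statement "$Y$ is the belief of $t$ at a fixed point with coupling $\epsilon$" is such a formula, with $k=O(m)$.

(a) Add the condition $0<\epsilon<1/n$, which implies $\epsilon\in I_G$. The formula now defines the graph of $b_t$ over this interval, a set with empty interior. Each point of the graph is therefore a zero of some nonzero polynomial of the quantifier-free formula, since otherwise the formula would hold on a whole neighborhood. One of these polynomials, $Q(\epsilon,Y)$, vanishes at uncountably many points of the graph. By analyticity, $Q(\epsilon,b_t(\epsilon))=0$ on all of $I_G$.

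As $b_t$ is analytic and not identically zero, we may divide $Q$ by the largest power of $Y$ that divides it. Then $Q=Q_0(\epsilon)-YQ_1(\epsilon,Y)$ with $Q_0\ne0$.

(b) Substitute the given $\epsilon$. The formula defines the single point $b_t(\epsilon)$. By the same argument, this point is a root of a nonzero integer polynomial of bit size $B\,2^{O(m)}$. Now apply Cauchy's root bound. □

**Theorem 12: Extremal ties.**

PROOF. By Lemma 11(a), every zero of $b_t$ is a zero of $Q_0$, and the order of $b_t$ at $0$ is at most $\deg Q_0$. Together with Cauchy's root bound, this shows that no instance is worse than stated.

For the examples, we apply Theorem 6. The label of $t_\gamma$ is the sign of $P_\gamma(\tau)$ whenever $|P_\gamma(\tau)|\ge1/2$. We may use rational constants by storing each value as a numerator and a positive integer denominator. The numerator is then a positive integer multiple of the value, which only increases this margin. Each program below stores $O(1)$ values at a time, so its instance has size linear in its length.

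(1) Take the circuit with the single gate 1, and any $r$. Then $0<X_t\le\tau^{3^r}$, so the order of vanishing is at least $3^r$.

(2) Repeated squaring computes $P=2^{2^j}z-1$ in $O(j)$ steps. The limit label is $-$. For large $j$, the value $\tau=2^{1-2^j}$ is attained in $(0,\bar\epsilon]$, and there the label is $+$. Since $\tau\ge\epsilon^{4L}$, the sign changes at some $\epsilon\le2^{(1-2^j)/(4L)}$.

(3) Let $C_9$ be the Chebyshev polynomial with $C_9(\cos\varphi)=\cos9\varphi$. In $O(j)$ steps, compute

$$z_1=2z/\tau(\bar\epsilon)-1,\qquad z_{i+1}=C_9(z_i)\quad(1\le i<j).$$

As $\epsilon$ ranges over $(0,\bar\epsilon]$ and $z=\tau(\epsilon)$, the value $z_1$ ranges over $(-1,1]$, and all $z_i$ stay in $[-1,1]$. The polynomial $C_9$ maps both $[\cos\frac\pi9,1]$ and $[-1,-\cos\frac\pi9]$ onto $[-1,1]$, and $\cos\frac\pi9>\frac{15}{16}$. Given $\omega\in\{\pm1\}^j$, we can thus choose preimages from $z_j$ back to $z_1$ so that

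$$\omega_iz_i>\tfrac{15}{16}\qquad(1\le i\le j).\tag{10}$$

The inequalities are strict, so by continuity we can take $z_1\ne-1$. Hence the nodes for $z_1,\dots,z_j$ receive all $2^j$ combinations of labels. One of them changes sign at least $(2^j-1)/j$ times. □

**Theorem 13: Complexity of labels.**

PROOF. *Hardness in (1) and (2).* Given a program for an integer $N$, apply Theorem 6 to a circuit for the constant $2N-1$. Throughout $(0,\bar\epsilon]$, the output node has label $+$ if $N>0$, and label $-$ otherwise.

*Reduction of (2) to PosSLP.* Lemma 11(b) gives a polynomially bounded $j\ge1$ such that $b_t(\bar\epsilon)$ is zero or has absolute value at least $\nu=2^{-2^j}$. Theorem 7 gives a program for an approximation $\tilde b$ with error at most $\nu/4$. Then $b_t(\bar\epsilon)>0$ if and only if $\tilde b-\nu/2>0$. We compute $\nu$ by repeated squaring, and we remove divisions by storing numerators and denominators. The product of the final numerator and denominator is the required PosSLP instance.

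*Reduction of (1) to PosSLP.* By Lemma 11(a), we can choose $j=O(m)$ such that $\epsilon_*=2^{-2^j}$ lies below $1/n$ and the label at $\epsilon_*$ is the limit label. This number has bit size $2^{O(m)}$. By Lemma 11(b), $b_t(\epsilon_*)$ is therefore zero or has absolute value at least $2^{-2^{O(m)}}$. Apply Theorem 7 with the safe value $\bar\epsilon=1/n$, supply the input $\epsilon_*$ by repeated squaring, and finish as before.

*Hardness in (3).* Take a 3-CNF formula with $j$ variables and $k\ge1$ clauses, each on three distinct variables. Compute $z_1,\dots,z_j$ as in the preceding proof. For a clause $K$, let $p_K\ge0$ be the product of $1-z_i$ over its positive literals and $1+z_i$ over its negative literals. Apply Theorem 6 to

$$P=1-2\sum_Kp_K^{\,k}.$$

Read the signs of the $z_i$ as a truth assignment, with zero read as true. If this assignment falsifies a clause $K$, then $p_K\ge1$ and $P\le-1$. So an unsatisfiable formula gives the label $-$ on all of $(0,\bar\epsilon]$.

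If $\omega$ satisfies the formula, choose $\epsilon$ as in Eq. 10. Then every $p_K$ is below $\frac1{16}\cdot2\cdot2=\frac14$. Hence $P\ge1-2k4^{-k}\ge\frac12$, and the label is $+$. Applying Eq. 10 to an assignment that falsifies the first clause gives a coupling with label $-$. So the label is non-constant exactly when the formula is satisfiable. □

**Theorem 14: Incremental updates.**

PROOF. All messages have absolute value at most $\operatorname{artanh}\epsilon$. As in the proof of Theorem 7, the error after $k$ iterations is at most $2^{\mathrm{poly}(m)}(n/(n+1))^k$. Lemma 11(b) now gives the upper bound.

For the lower bound, take the instance of Theorem 6 for the single gate 1, with $\bar\epsilon=\epsilon$. Its fixed point $h^*$ has $0<X_t^*\le\tau^{3^r}$. Let the newly explicit node be its positive leaf, so that $h^{(0)}$ is the fixed point with that leaf unlabeled. Labeling the leaf raises its outgoing message from $0$ to $\operatorname{artanh}\epsilon$. Since Eq. 1 is monotone, the deficits $D^{(k)}=h^*-h^{(k)}$ are nonnegative.

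Degrees are bounded, so $f_\epsilon'\ge c$ on all relevant arguments, for a constant $c\in(0,1)$. Let $wu,uv$ be consecutive edges of a non-backtracking walk. Then $u$ is not a leaf, and hence it is not explicit. Therefore

$$D^{(k+1)}_{uv}\ge c\,D^{(k)}_{wu},\qquad D^{(0)}_{uv}\ge c\,D^{(0)}_{wu},$$

where the second inequality uses that $h^{(0)}$ also satisfies the fixed-point equations at $u$. A non-backtracking walk of length $j>k$ from the new leaf to $t$ thus gives

$$X_t^{(k)}\le\tau^{3^r}-c^{\,j-1}\operatorname{artanh}\epsilon .$$

Such a walk exists with $j\le k+O(r)$. It goes to $u_0^+$, circles as often as needed around a cycle through $u_0^+$ in a dummy gadget, and then climbs the levels to $t$. Hence $X_t^{(k)}<0$ for all $k\le c'3^r$, for a constant $c'>0$ and all large $r$. The instance has $O(r)$ edges, which completes the proof. □
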